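# The capacity of neural embeddings for community detection in the planted partition model

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural graph embeddings such as node2vec are believed to detect communities down to the Kesten–Stigum threshold. It is not known whether better training can take them further, or how much accuracy a given dimension allows. Here, we answer both questions for the planted partition model with $q$ equal communities, mixing parameter $\mu$ and an average degree $d$ that may diverge arbitrarily slowly. We consider all bounded, balanced embeddings of fixed dimension $C$ that nearly maximize the negative-sampling objective, and we determine their possible limit laws. Each is the output of a Gaussian channel whose signal-to-noise ratio per coordinate is at most $(\lambda^2-1)_+$, where $\lambda=(1-\mu)\sqrt d$. For $\lambda\le1$, no clustering built from a bounded number of convex cells beats random guessing, even when the communities are detectable by other means. For $\lambda>1$, the best element-centric similarity attainable by these embeddings and clusterings is
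$$\min\left\{1,\ \frac{\lambda^2-1}{q^{2/C}-1}\right\},$$
up to an error that vanishes when $q$ is subsequently taken large. By contrast, for large $q$, the exact optimum of a one-dimensional embedding with a non-linear score comes within a constant factor of the information-theoretic threshold.

## 1 Introduction

Graph embeddings represent the nodes of a network as points in a vector space, where communities can be found by data clustering. Kojaku, Radicchi, Ahn and Fortunato [1] studied this procedure for node2vec [2], LINE [3] and related methods. By linearizing the matrix that node2vec factorizes at full dimension, they argued that it detects planted communities whenever $\mu<\mu^*=1-1/\sqrt d$, provided that $d$ is large. They concluded that optimal detectability does not require non-linear activation. Their simulations also showed that 16 dimensions can serve 50 communities.

These findings raise two questions. The first is whether node2vec can go beyond $\mu^*$. This value, the Kesten–Stigum threshold, is the information-theoretic limit for two communities [4], but exhaustive search passes it for $q\ge11$ [5]. Maximizing the node2vec objective is itself a non-convex search, and simulations of a related embedding have been reported to cross the threshold [6]. The second question is how far the dimension can be reduced, and whether a better clustering step can compensate.

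The rigorous results that we know of answer neither question. They give sufficient conditions for recovery by matrix factorization [7, 8], by the optimizer of the objective [9], or by gradient descent [10], for degrees at least logarithmic in the network size and signals far above the threshold. The choice of dimension has been studied numerically [11], and compressive spectral clustering uses $O(\log q)$ coordinates [12]. Gaussian channels are known to describe Bayes-optimal inference in block models [13] and outlier eigenvectors of spiked matrices [14]. The network itself has also been viewed as a noisy codeword [15].

Here, we prove that near-optimal training turns node2vec into a Gaussian channel, under the assumptions of Sections 2.1 and 2.2. Training is free to choose the codewords that represent the communities, but it cannot change their average power relative to the noise. It follows that $\mu^*$ cannot be improved for any fixed number of communities, dimension or window length. A second limit, $\mu_C=1-q^{1/C}/\sqrt d$, governs accurate recovery when $q$ is large. Finally, we construct a non-linear embedding whose optimum passes both limits for large $q$.

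## 2 Results

### 2.1 Planted partition model

The $n$ nodes are divided into $q\ge2$ equal communities, and $g_i\in\{1,\dots,q\}$ is the community of node $i$. Edges appear independently, with probability $p_{\rm out}=\mu d/n$ between communities and $p_{\rm in}=(q-(q-1)\mu)d/n$ within them. We take
$$n\to\infty,\qquad d\to\infty,\qquad d\le\sqrt n,\qquad (1-\mu)\sqrt d\to\lambda\in[0,\infty),\tag{1}$$
with all other parameters fixed. The threshold $\mu^*$ corresponds to $\lambda=1$. Because $d$ may diverge arbitrarily slowly, the results also hold for large constant degree, with errors that vanish as that constant grows. "With high probability" means with probability tending to one.

### 2.2 Training and clustering

As in [1], we use unbiased random walks, an infinite corpus, and negative samples drawn from the stationary distribution. Let $A$ be the adjacency matrix, $k_i$ the degrees, $\pi_i=k_i/\sum_jk_j$, and $P$ the transition matrix. With window length $T\ge1$, the co-occurrence probabilities are $p_{ij}=T^{-1}\sum_{\tau=1}^T\pi_i(P^\tau)_{ij}$. The case $T=1$ is LINE.

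Node $i$ has a center vector $u_i\in\mathbb R^C$ and a context vector $v_i\in\mathbb R^C$, and the score of a pair is $x_{ij}=u_i\cdot v_j$. With $\kappa>0$ negative samples per positive sample, the objective is
$$J=\sum_{i,j}\Big[p_{ij}\log\sigma(x_{ij}-\log\kappa)+\kappa\pi_i\pi_j\log\sigma(\log\kappa-x_{ij})\Big],\tag{2}$$
where $\sigma$ is the logistic function. The offset $\log\kappa$ is the constant discarded in [1], and it is absent for $\kappa=1$. Let $F$ be the gain of $J$ over its value at $x=0$.

Fix any $R>0$. An embedding is *admissible* if it is bounded and balanced:
$$|u_i|,|v_i|\le R,\qquad \sum_iu_iu_i^\top=\sum_iv_iv_i^\top.$$
Both conditions are used in [9], and the second holds for tied vectors $u_i=v_i$. An admissible embedding is *trained* if $F\ge(1-\epsilon_n)\max F$. Here the maximum is over admissible embeddings, and $\epsilon_n\to0$ is any deterministic tolerance.

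A *regular clustering* divides $\mathbb R^C$ into a bounded number of convex cells and forms clusters from unions of cells. The cells may depend on the network and on the true communities. Examples are $K$-means, decision trees of bounded size, and the Voronoi clustering of [1], which is given the true centroids.

We measure accuracy by the adjusted element-centric similarity $S$ [1, 16]. If a fraction $f_{ab}$ of community $a$ falls in cluster $b$, then
$$S=\frac{qS_0-1}{q-1},\qquad S_0=\frac1q\sum_{a,b}\frac{f_{ab}^2}{\max\{1,\sum_{a'}f_{a'b}\}}.\tag{3}$$
Random guessing gives $S=0$ and perfect recovery gives $S=1$.

### 2.3 node2vec as a Gaussian channel

For $\lambda>1$, put $r=\min\{C,q-1\}$ and $\rho=\lambda+1/\lambda$. For $\lambda\le1$, put $r=0$ and $\rho=2$. A *code* is a list $m_1,\dots,m_q\in\mathbb R^C$ with
$$\sum_am_a=0,\qquad \frac1q\sum_am_am_a^\top=(\lambda^2-1)\,{\rm diag}(I_r,0_{C-r}).\tag{4}$$
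Let $D$ be the diagonal matrix with $r$ entries $\sqrt\rho/\lambda$ followed by $C-r$ entries $\sqrt2$. Let $\mathcal G$ be the compact set of laws of
$$\big(a,\ OD(m_a+\xi)\big),$$
where $a$ is uniform on $\{1,\dots,q\}$, $\xi\sim N(0,I_C)$ is independent of $a$, $(m_a)$ is any code, and $O$ is any orthogonal matrix.

Write $\eta=1/(T\sqrt d)$ and $c=\kappa/(1+\kappa)$. The *profile* of an embedding is the empirical law of the pairs $(g_i,u_i/\sqrt\eta)$. We compare laws in the bounded-Lipschitz metric.

**Theorem 1.** *In the limit (1), the following hold with high probability.*

1. *The maximum of $F$ over admissible embeddings is $\frac12c\eta^2(M_*+o(1))$, where $M_*=r\rho^2+4(C-r)$.*
2. *The profile of every trained embedding is within $o(1)$ of $\mathcal G$.*

*Conversely, every law in $\mathcal G$ is the limit in probability of the profiles of some sequence of trained embeddings.*

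The window length only rescales the limit laws, and the number of negative samples does not affect them.

### 2.4 Capacity limit of node2vec

Equation (3) makes sense for a law in $\mathcal G$, with $f_{ab}$ a conditional probability. Let $S^*(q,C,\lambda)$ be the supremum of $S$ over $\mathcal G$ and over regular clusterings.

**Theorem 2.** *In the limit (1), with high probability, every regular clustering of every trained embedding has $S\le S^*+o(1)$. Every value below $S^*$ is exceeded, with high probability, by some trained embedding and regular clustering. Moreover:*

1. *For all $q$ and $C$, $S^*=0$ if $\lambda\le1$, and $S^*>0$ if $\lambda>1$.*
2. *For fixed $\lambda>1$,*
$$\lim_{q\to\infty}\ \sup_{C\ge1}\ \left|S^*(q,C,\lambda)-\min\left\{1,\frac{\lambda^2-1}{q^{2/C}-1}\right\}\right|=0.\tag{5}$$
3. *If $\lambda>1$ and $C\ge q-1$, assigning each node to the nearest true centroid gives, for every trained embedding,*
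$$S\to\left(\frac{q\alpha-1}{q-1}\right)^2,\qquad \alpha=\mathbb E\,\Phi\Big(\zeta+\sqrt{q(\lambda^2-1)}\Big)^{q-1},$$
*where $\zeta$ is a standard normal variable with distribution function $\Phi$.*

Equation (5) has a simple reading. A Gaussian channel with signal-to-noise ratio $\lambda^2-1$ carries $\log\lambda$ nats per coordinate [17], and naming a community takes $\log q$ nats. To leading order, nearly perfect recovery therefore requires
$$C\ge\frac{\log q}{\log\lambda},\qquad\text{that is,}\qquad \mu\le\mu_C=1-\frac{q^{1/C}}{\sqrt d}.\tag{6}$$
Between $\mu_C$ and $\mu^*$, an optimal code places some communities at the origin and spends its power on the rest. This device is familiar from channel coding under an average power constraint [18].

### 2.5 Detectability limit of a non-linear embedding

We now keep the objective (2) and change only the score. Give each node one number $t_i\in[1,q]$, and set
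$$x_{ij}=\eta\lambda\,\big[q\,\Gamma(t_i-t_j)-1\big],\qquad \Gamma(s)=\max\{0,1-|s|\}.\tag{7}$$
The function $\Gamma$ is a linear combination of three rectified linear units.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $0<\lambda\le q$. In the limit (1), with high probability, every maximizer of (2) with scores (7) admits a division of the line into at most $q$ intervals that misclassifies at most a fraction $K\log q/(q\lambda^2)$ of the nodes.*

At constant degree, no algorithm detects the communities if $(1-\mu)^2d<2\log(q-1)/(q-1)$ [5, Theorem 1]. For large $q$, the embedding (7) is thus optimal up to a constant factor in $\lambda^2$, whereas node2vec loses a factor of order $q/\log q$. Theorem 3 is an embedding version of the exhaustive search in [5]. It shows that the loss comes from the inner-product score, since the walks and the objective are unchanged.

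## 3 Discussion

We determined how far near-optimal training and better clustering can improve the results of [1] in the limit (1). Their threshold $\mu^*$ is exact for the negative-sampling objective itself, for every fixed $q$ and $C$. Their conclusion that non-linearity is unnecessary for information-theoretic optimality does not extend to many communities.

Equation (6) also suggests why small dimensions work in practice. For $q=50$, the factor $q^{1/C}$ is about $1.06$ at $C=64$, $1.28$ at $C=16$, and $2.66$ at $C=4$. These numbers are only indicative, because (5) is asymptotic in $q$.

The results have four limitations. First, $q$, $C$ and $T$ are fixed while the degree grows, and $q\to\infty$ is taken afterwards. We make no claim for small degrees or for $q$ comparable to $\sqrt d$ or larger.

Second, the proofs use admissibility and near-optimality. Unrestricted low-rank logistic models can memorize individual edges [19], and we do not analyze the path of stochastic gradient descent.

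Third, $S^*$ bounds every trained embedding, including the exact maximizer, but it is a best case. Our construction attaining it uses the true communities to choose the code. For $C<q-1$, the exact maximizer may select a worse code.

Fourth, Theorem 3 assumes that $q$ and $\lambda$ are known, and it gives no efficient algorithm.

## 4 Methods

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry. The constant $K$ may change between lines and may depend on the fixed parameters, unless it is called absolute. Estimates involving random matrices hold with high probability.

Let $Q=I-\mathbf 1\mathbf 1^\top/n$, and let $\Pi_{ij}=(q\,1_{g_i=g_j}-1)/n$. Then $\Pi$ is the orthogonal projector onto the $(q-1)$-dimensional space of zero-sum vectors that are constant on communities. We have
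$$\mathbb EA=\frac dn\mathbf 1\mathbf 1^\top+(1-\mu)d\,\Pi-p_{\rm in}I.\tag{8}$$
Define $H=(A-\mathbb EA)/\sqrt d$ and $B=QHQ+\lambda\Pi$. For a deterministic matrix $M$, Bernstein's inequality gives, with an absolute $K$ for large $n$,
$$\Pr\big(|\langle QHQ,M\rangle|>t\big)\le2\exp\left(-\frac{t^2}{K\big(\|M\|^2/n+t\|M\|_{\max}/\sqrt d\big)}\right).\tag{9}$$

### 4.1 Co-occurrence probabilities

For $f\in\mathbb R^n$, put $N(f)=|f|/\sqrt n+d^{-2}$.

**Lemma 1.** *Uniformly over vectors $f,h$ with entries bounded by a given constant,*
$$|f^\top Hh|\le Kn\,N(f)N(h),\tag{10}$$
*with $K$ absolute, and*
$$\sum_{i,j}(p_{ij}-\pi_i\pi_j)f_ih_j=\frac\eta nf^\top Bh+o(\eta)\big(N(f)^2+N(h)^2\big)+o(\eta^2).\tag{11}$$

*Proof.* Call node $i$ atypical if $|k_i-d|>d^{2/3}$. The Chernoff and Markov inequalities give $\sum_{i\text{ atypical}}(k_i+d)\le nd^{-10}$. Hence $\pi_i=(1+O(d^{-1/3}))/n$ on typical nodes. The atypical nodes have mass $O(d^{-11})$ under both $\pi$ and the uniform measure.

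We use the following result [20, Theorem 2.1]. Let $\bar d$ be $n$ times the largest edge probability. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/\bar d$ nodes leaves an adjacency matrix $A'$ with $\|A'-\mathbb EA\|_{\rm op}\le K(\sqrt{\bar d}+\sqrt{d'})$. Here $d'$ is the largest remaining degree and $K$ is absolute. Apply this to the atypical nodes. The deleted entries sum to at most $2nd^{-10}$, and (10) follows.

Let $P_0=P-\mathbf 1\pi^\top$, a self-adjoint contraction on $L^2(\pi)$. We set $P_0h=0$ at isolated nodes. The left side of (11) is $T^{-1}\sum_{\tau=1}^T\langle f,P_0^\tau h\rangle_\pi$. Put
$$\tilde f=f-(\pi\cdot f)\mathbf 1=Qf+O\big(d^{-1/3}N(f)\big)\mathbf 1.$$
By (8) and (10),
$$\langle f,P_0h\rangle_\pi=\frac{\tilde f^\top A\tilde h}{\sum_ik_i}=\frac{f^\top Bh}{n\sqrt d}+o(d^{-1/2})N(f)N(h).$$
In particular, the first term of (8) contributes only $O(d^{-2/3})N(f)N(h)$. This handles $\tau=1$.

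Taking $f=P_0h$ gives $\|P_0h\|_\pi^2\le Kd^{-1/2}(\|P_0h\|_\pi+d^{-2})N(h)$. Therefore $\|P_0h\|_\pi^2\le K(N(h)^2/d+d^{-5/2})$. Each term with $\tau\ge2$ is at most $\|P_0f\|_\pi\|P_0h\|_\pi$ in absolute value, which is within the error in (11). ∎

### 4.2 node2vec as a quadratic problem

Expanding the word2vec objective around zero is a known approximation [21]. Here it needs justification, because individual scores can be of order one.

Put $\ell(x)=\log\frac{e^x+\kappa}{1+\kappa}$, $\phi(x)=x-\ell(x)$ and $\psi(x)=(1+\kappa)\ell(x)-x$. Then
$$F=\sum_{i,j}(p_{ij}-\pi_i\pi_j)\phi(x_{ij})-\sum_{i,j}\pi_i\pi_j\psi(x_{ij}).\tag{12}$$
On $|x|\le R^2$ we have
$$\phi(x)=cx+O(x^2),\qquad \psi(x)=\tfrac12cx^2+O(|x|^3),\qquad x^2/K\le\psi(x)\le Kx^2.$$

Set $y_i=u_i/\sqrt\eta$ and $z_i=v_i/\sqrt\eta$, and let $Y,Z$ be the matrices with these rows. Define
$$X=\frac{YZ^\top}n,\quad G_{ij}=\frac{\phi(x_{ij})}{c\eta n},\quad \Psi=\frac{2\sum_{i,j}\psi(x_{ij})}{c\eta^2n^2},\quad \mathcal F=\frac{2F}{c\eta^2},\quad \nu=\frac{\|Y\|^2}n.$$
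Balance implies $\|Z\|=\|Y\|$ and
$$YY^\top/n=(XX^\top)^{1/2},\qquad \|X\|\le\nu\le\sqrt C\,\|X\|.\tag{13}$$

The function $\phi(u\cdot v)/(u\cdot v)$ extends from $|u|,|v|\le R$ to a smooth periodic function on $\mathbb R^{2C}$. Its Fourier series converges absolutely. Multiplying the series by $u\cdot v$ gives
$$\phi(u\cdot v)=\sum_l\alpha_lf_l(u)h_l(v),\qquad \sum_l|\alpha_l|\le K,\quad |f_l(u)|\le|u|,\quad |h_l(v)|\le|v|.$$
Apply Lemma 1 to each term, and apply the estimates on $\pi$ to the second sum in (12). Uniformly over admissible embeddings,
$$\mathcal F=2\langle B,G\rangle-\Psi+o(1+\nu^2)\le K(1+\nu)-\nu^2/K.\tag{14}$$
Trained embeddings have $\mathcal F\ge0$. They therefore belong to the set $\mathcal A_0$ of admissible embeddings with $\nu\le K_0$, for a constant $K_0$ that we take larger than $C\rho+1$.

For an embedding in $\mathcal A_0$, let
$$\Lambda=\{i:\max(|y_i|,|z_i|)>d^{1/8}\},\qquad\text{so that}\qquad|\Lambda|\le2K_0nd^{-1/4}.$$
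Let $E$ agree with $X$ on $\Lambda\times\Lambda$ and vanish elsewhere, and put $X^\circ=X-E$. Every $|y_i|$ and $|z_i|$ is at most $Kd^{1/4}$. Hence, outside $\Lambda\times\Lambda$,
$$|X_{ij}|\le Kd^{3/8}/n,\qquad |x_{ij}|\le Kd^{-1/8}.\tag{15}$$
Define
$$L_H=2\langle QHQ+\lambda\Pi,X^\circ\rangle-\|X^\circ\|^2.$$
Define $L_W$ in the same way, with $H$ replaced by a matrix $W$ from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$.

**Lemma 2.** *(a) Uniformly on $\mathcal A_0$, $\mathcal F\le L_H+o(1)$. If $\Lambda$ is empty, then $\mathcal F=L_H+o(1)$.*

*(b) For any deterministic non-empty sets $\mathcal A\subset\mathcal A_0$, $\sup_{\mathcal A}L_H-\sup_{\mathcal A}L_W\to0$ in probability.*

*Proof.* Round the coordinates of $y_i$ and $z_i$ towards zero to multiples of $d^{-2}$, keeping the set $\Lambda$. There are at most $e^{Kn\log d}$ rounded configurations. Their restrictions to $\Lambda$ number at most $e^{Knd^{-1/4}\log d}=e^{o(n)}$.

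Rounding preserves (15) and changes the entries of $X$ and $G$ by $O(d^{-7/4}/n)$. Since $\sum_{i,j}|H_{ij}|=O(n\sqrt d)$, the pairings with $B$ below change by $o(1)$. So does $L_W$, because the change in $X^\circ$ has rank at most $4C$ and $\|W\|_{\rm op}\le3$. We may thus work with rounded configurations.

(a) The $\Lambda\times\Lambda$ block of $G$ has norm at most $K$ and entries at most $K\sqrt d/n$. By (9), its pairing with $QHQ$ exceeds a fixed $t>0$ in absolute value with probability $e^{-\Omega(n)}$. A union bound over the $e^{o(n)}$ blocks makes this pairing uniformly $o(1)$. Its pairing with $\Pi$ is $O(|\Lambda|/n)$.

Outside that block, (15) shows that $G-X$ has norm at most $Kd^{-1/8}$ and entries at most $Kd^{1/4}/n$. Now (9) gives probability $e^{-\Omega(nd^{1/4})}$, which allows a union bound over all rounded configurations. Thus $\langle B,G\rangle=\langle B,X^\circ\rangle+o(1)$.

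The pairs outside the block contribute $\|X^\circ\|^2+o(1)$ to $\Psi$, and those inside contribute a non-negative amount. Equation (14) gives (a).

(b) We use Gaussian interpolation, in the spirit of [13, 22]. The supremum is a maximum of affine functions of the independent entries $H_e$, where $e=(i,j)$ and $i\le j$. Their slopes $b_e$ satisfy
$$\sum_eb_e^2\le K,\qquad |b_e|\le b_*:=Kd^{3/8}/n.$$
By the Efron–Stein inequality, the maximum has variance at most $Knb_*^2=o(1)$, for both $H$ and $W$. It remains to compare expectations.

Replace the maximum by $\Xi=\beta^{-1}\log\sum e^{\beta L}$, where the sum is over rounded configurations and $\beta=n\log^2d$. The error is $O(1/\log d)$. Write $[\cdot]$ for the average with weights proportional to $e^{\beta L}$. Then
$$|\partial_e^2\Xi|\le\beta[b_e^2],\qquad|\partial_e^3\Xi|\le8\beta^2b_*[b_e^2].$$
Moving one entry by at most $2/\sqrt d$ changes the weights by a factor $\exp(O(\beta b_*/\sqrt d))=O(1)$. The bound on $\partial_e^3\Xi$ therefore holds, up to a constant, over the whole range of $H_e$, with $[b_e^2]$ evaluated at its actual value.

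Differentiate $\mathbb E\,\Xi(\sqrt tH+\sqrt{1-t}\,W)$ in $t$. Apply Gaussian integration by parts to $W_e$. For $H_e$, use the Taylor estimate
$$\big|\mathbb E H_e\chi(H_e)-\mathbb EH_e^2\,\mathbb E\chi'(H_e)\big|\le\tfrac32\,\mathbb E|H_e|^3\sup|\chi''|,$$
where the supremum is over $[-d^{-1/2},d^{-1/2}]$. The variances of $H_e$ and $W_e$ differ by $O(1/(n\sqrt d))$ off the diagonal and by $2/n$ on it. Also $\mathbb E|H_e|^3=O(1/(n\sqrt d))$. Since $\sum_e[b_e^2]\le K$, the derivative is bounded in absolute value by
$$K\left(\frac{\beta}{n\sqrt d}+\beta b_*^2+\frac{\beta^2b_*}{n\sqrt d}\right)=O(d^{-1/8}\log^4d)=o(1).\qquad∎$$

### 4.3 Limit laws of trained embeddings

In this subsection, $B$ denotes $QWQ+\lambda\Pi$. On $\mathbf 1^\perp$, the matrix $QWQ$ is again a GOE matrix. We use the following standard facts [23, 24].

- The spectrum of $W$ follows the semicircle law, and $\|W\|_{\rm op}\to2$.
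- For deterministic unit vectors $f,h$ and $z\notin[-2,2]$, we have $f^\top(z-W)^{-1}h-s(z)f\cdot h\to0$. Here $s+1/s=z$ and $|s|<1$.
- If $\lambda>1$, exactly $q-1$ eigenvalues of $B$, the outliers, tend to $\rho$. All other eigenvalues lie in $[-2-o(1),2+o(1)]$. If $\lambda\le1$, there are no outliers.

**Lemma 3.** *(a) $\sup_{\mathcal A_0}L_W\le M_*+o(1)$.*

*(b) For any deterministic $\epsilon_n\to0$, all embeddings in $\mathcal A_0$ with $L_W\ge M_*-\epsilon_n$ have profiles within $o(1)$ of $\mathcal G$.*

*(c) Each law in $\mathcal G$ is the limit of profiles of tied embeddings in $\mathcal A_0$ with $\Lambda$ empty and $L_W\to M_*$.*

*Proof.* **Step 1: large scores are costly.** Since $\langle E,X\rangle=\|E\|^2$,
$$L_W=2\langle B+E,X\rangle-\|X\|^2-\|E\|^2-2\langle B,E\rangle.$$
Let $\sigma_l$ denote the $l$th largest singular value. As $X$ has rank at most $C$, the Eckart–Young theorem gives
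$$L_W\le\sum_{l\le C}\sigma_l(B+E)^2-\|E\|^2-2\langle B,E\rangle.\tag{16}$$

First let $E$ be deterministic, with rank at most $C$, norm at most $K_0$, and support in a block of side at most $2K_0nd^{-1/4}$. Then $\langle B,E\rangle$, $\|E-QEQ\|$, $\|\Pi E\|$ and $\|E\Pi\|$ all tend to zero. So the singular values of $M=\lambda\Pi+QEQ$ are, up to $o(1)$, those of $\lambda\Pi$ together with those of $E$.

Work on $\mathbf 1^\perp$, write $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and define $\widehat W$ likewise. Fix $z>2$. The number of eigenvalues of $\widehat W+\widehat M$ above $z$ equals the number of eigenvalues of $(z-\widehat W)^{-1/2}\widehat M(z-\widehat W)^{-1/2}$ above $1$. The blocks of $(z-\widehat W)^{-1}$ are $\frac12[(z-W)^{-1}\pm(z+W)^{-1}]$, so its compression to the range of $\widehat M$ is $s(z)I+o(1)$. The eigenvalues in question are therefore those of $s(z)\widehat M$, up to $o(1)$. It follows that
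$$\sigma_l(B+E)\le\theta(\sigma_l(M))+o(1),\qquad \theta(e)=\begin{cases}2,&e\le1,\\e+1/e,&e>1.\end{cases}$$
If $\lambda>1$, at most $r$ of the $C$ largest singular values of $M$ come from $\lambda\Pi$. If $\lambda\le1$, then $\theta(\lambda)=2$. In both cases,
$$\sum_{l\le C}\sigma_l(B+E)^2\le M_*+\sum_{l\le C}\big(\theta(\sigma_l(E))^2-4\big)+o(1).$$

This bound and $\langle B,E\rangle=o(1)$ hold uniformly in $E$. Indeed, for fixed $t>0$ the matrices $E$ have a $t$-net of size $e^{o(n)}$. By Gaussian concentration, each of $\sigma_l(B+E)$ and $\langle B,E\rangle$ deviates from its median by $t$ with probability $e^{-\Omega(n)}$.

Finally, $\theta(e)^2-4-e^2\le-\min\{e^2,1\}$. Substituting in (16),
$$L_W\le M_*-\sum_{l\le C}\min\{\sigma_l(E)^2,1\}+o(1).$$
This proves (a). Under the hypothesis of (b), it forces $\|E\|\to0$, and so
$$2\langle B,X\rangle-\|X\|^2\ge M_*-o(1).\tag{17}$$

**Step 2: the column space.** Let $P_{\rm out}$ project onto the outlier eigenvectors of $B$. Let $P_{\rm edge}$ project onto the other eigenvectors whose eigenvalues have modulus at least $2-\delta_n$, where $\delta_n\to0$ sufficiently slowly. Let $P_{\rm bulk}$ project onto the rest, and let $P_X$ project onto the column space of $X$.

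The left side of (17) equals ${\rm tr}(P_XB^2)-\|X-P_XB\|^2$, and
$${\rm tr}(P_XB^2)\le4\,{\rm rank}X+(\rho^2-4)\,{\rm tr}(P_XP_{\rm out})-\delta_n{\rm tr}(P_XP_{\rm bulk})+o(1).$$
Since ${\rm tr}(P_XP_{\rm out})\le r$, inequality (17) implies
$${\rm rank}X=C,\quad {\rm tr}(P_XP_{\rm out})\to r,\quad {\rm tr}(P_XP_{\rm bulk})\to0,\quad\|X-P_XB\|\to0.$$

Choose an orthonormal basis $e_1,\dots,e_C$ of the column space that diagonalizes $P_XP_{\rm out}P_X$, with eigenvalues in decreasing order. This matrix has rank at most $r$ and eigenvalues at most $1$. Hence the first $r$ basis vectors are within $o(1)$ of the outlier space, and the others are within $o(1)$ of the edge space. In this basis, $XX^\top={\rm diag}(\rho^2I_r,4I_{C-r})+o(1)$. By (13), for some orthogonal $O$,
$$Y/\sqrt n=(e_1,\dots,e_C)\,{\rm diag}(\sqrt\rho\,I_r,\sqrt2\,I_{C-r})\,O^\top+o(1).\tag{18}$$

**Step 3: the signal.** For non-real $z$, the resolvent identity gives
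$$\Pi(z-B)^{-1}\Pi=\frac{s(z)}{1-\lambda s(z)}\,\Pi+o(1).$$
The scalar is the Stieltjes transform of a probability measure with no atom at $\pm2$. For $\lambda>1$, this measure has an atom of mass $1-\lambda^{-2}$ at $\rho$. Therefore $\|\Pi P_{\rm edge}\|\to0$ and, for $\lambda>1$,
$$\Pi P_{\rm out}\Pi=(1-\lambda^{-2})\Pi+o(1).$$
The two projectors have the same rank, so this identity also holds with their roles exchanged.

Let $\mathcal K$ be the span of the community indicators. Let $\mathcal V$ be the projection onto $\mathcal K^\perp$ of the sum of the outlier and edge spaces. Both spaces are orthogonal to $\mathbf 1$, since $B\mathbf 1=0$. We obtain orthonormal vectors $h_1,\dots,h_r$ in the range of $\Pi$, and orthonormal vectors $w_1,\dots,w_C$ in $\mathcal V$, such that
$$e_l=\sqrt{1-\lambda^{-2}}\,h_l+\lambda^{-1}w_l+o(1)\quad(l\le r),\qquad e_l=w_l+o(1)\quad(l>r).\tag{19}$$
The formula $m_{g_i}=\sqrt{(\lambda^2-1)n}\,(h_1(i),\dots,h_r(i),0,\dots,0)$ defines a code. For $r=0$, the code is zero.

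**Step 4: the noise.** By the semicircle law, $\dim\mathcal V=o(n)$. The law of $B$ is invariant under conjugation by rotations of $\mathcal K^\perp$. Given its dimension, $\mathcal V$ is therefore a uniformly random subspace of $\mathcal K^\perp$.

We now use the net argument from Dvoretzky's theorem. Fix a community $a$ and a bounded Lipschitz function $\chi$. The average $(q/n)\sum_{g_i=a}\chi(\sqrt n\,w(i))$ is an $O(1)$-Lipschitz function of $w$. For a uniform unit vector $w\in\mathcal K^\perp$, it is within any fixed $t>0$ of $\mathbb E\chi(\zeta)$, except with probability $e^{-\Omega(n)}$. The unit sphere of $\mathcal V$ has a $t$-net of size $e^{o(n)}$, obtained by randomly rotating a fixed net. Hence the average converges uniformly over all unit vectors of $\mathcal V$.

Apply this to all unit linear combinations of $w_1,\dots,w_C$. By the Cramér–Wold theorem, the rows $\sqrt n\,(w_1(i),\dots,w_C(i))$ have limiting law $N(0,I_C)$ within each community. Together with (18) and (19), this proves (b).

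**Step 5: every code occurs.** Given a code and $O$, define $h_1,\dots,h_r$ from the code as in Step 3. Put $e_l=P_{\rm out}h_l/\sqrt{1-\lambda^{-2}}$ for $l\le r$. For $l>r$, take eigenvectors of the largest non-outlier eigenvalues, which tend to $2$. Define $Y=Z$ by (18) without the error term. Then $2\langle B,X\rangle-\|X\|^2\to M_*$, and by Steps 3 and 4 the profile converges to the prescribed law.

The second moment $\nu$ tends to $r\rho+2(C-r)$, which is the second moment of that law. The values $|y_i|^2$ are thus uniformly integrable. Setting to zero all rows with $|y_i|>d^{1/8}$ changes $Y/\sqrt n$ by $o(1)$. The result lies in $\mathcal A_0$ and has $\Lambda$ empty, which proves (c). ∎

*Proof of Theorem 1.* Lemmas 2 and 3(a) give $\max\mathcal F\le M_*+o(1)$.

Fix a law in $\mathcal G$ and $t>0$. Let $\mathcal A$ consist of the embeddings in $\mathcal A_0$ with $\Lambda$ empty and profile within $t$ of this law. The set $\mathcal A$ does not depend on the edges. Lemmas 2 and 3(c) give $\sup_{\mathcal A}\mathcal F\ge M_*-o(1)$. This proves part 1, and letting $t\to0$ slowly proves the converse statement.

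For part 2, let $\mathcal A$ consist instead of the embeddings in $\mathcal A_0$ whose profile is at distance at least $t$ from $\mathcal G$. Suppose that it contains a trained embedding with non-vanishing probability. By part 1 and Lemma 2, $\sup_{\mathcal A}L_W\ge M_*-o(1)$ with non-vanishing probability. This contradicts Lemma 3(b). ∎

### 4.4 Capacity limit

*Proof of Theorem 2.* Weak convergence to an absolutely continuous law on $\mathbb R^C$ is uniform over measurable convex sets [25]. Since $\mathcal G$ is compact, Theorem 1 shows that the fractions $f_{ab}$ are within $o(1)$ of those of a law in $\mathcal G$, uniformly over clusterings with a bounded number of cells. This gives the first two assertions. The map $OD$ is invertible and preserves convexity, so we compute $S^*$ using the observation $m_a+\xi$.

Let $\gamma_v$ be the density of $N(0,vI_C)$. From (3),
$$S_0\le\frac1q\sum_b\max_af_{ab}\le\frac1q\int\max_a\gamma_1(z-m_a)\,dz.\tag{20}$$

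**Part 1.** For $\lambda\le1$, all codewords vanish. Then (20) gives $S_0\le1/q$, with equality for a single cluster.

For $\lambda>1$, cut the first coordinate into $q$ intervals of equal total probability. Then $S_0=q^{-1}\sum_{a,b}f_{ab}^2\ge1/q$, with equality only if every $f_{ab}=1/q$. Equality fails on the leftmost interval, because the first coordinates of the codewords are not all equal.

**Part 2, upper bound.** We use the information-density method of channel coding [17, 18]. For $\mathsf P>0$, let
$$\iota(m,z)=\log\frac{\gamma_1(z-m)}{\gamma_{1+\mathsf P}(z)},\qquad \iota(m,m+\xi)=\frac C2\log(1+\mathsf P)+\frac{|m+\xi|^2}{2(1+\mathsf P)}-\frac{|\xi|^2}2.$$
If $|m|^2\le C\mathsf P$, the latter has mean at most $\frac C2\log(1+\mathsf P)$. Its variance is
$$\frac{|m|^2+C\mathsf P^2/2}{(1+\mathsf P)^2}\le C\log(1+\mathsf P).$$

Fix $\delta\in(0,1)$ and take $\mathsf P=q^{2(1-\delta)/C}-1$. By (4), at most a fraction $(\lambda^2-1)/\mathsf P$ of the codewords have $|m_a|^2>C\mathsf P$.

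Partition $\mathbb R^C$ according to the maximizing index in (20). For each remaining codeword, split its region according to whether $\iota(m_a,z)$ exceeds $(1-\delta/2)\log q$. Where it does, use Chebyshev's inequality. Elsewhere, use $\gamma_1(z-m_a)\le q^{1-\delta/2}\gamma_{1+\mathsf P}(z)$ and the disjointness of the regions. Since $S\le S_0$, we obtain, for all $q$ and $C$,
$$S^*\le\frac{\lambda^2-1}{q^{2(1-\delta)/C}-1}+\frac8{\delta^2\log q}+q^{-\delta/2}.\tag{21}$$

To prove (5), it suffices to consider sequences with $q\to\infty$ and $q^{2/C}-1\to\mathsf P_\infty\in[0,\infty]$. Put $f_*=\min\{1,(\lambda^2-1)/\mathsf P_\infty\}$. Letting $\delta\to0$ after $q\to\infty$ in (21), and using $S^*\le1$, gives $\limsup S^*\le f_*$.

**Part 2, lower bound.** Assume $f_*>0$, and fix $0<f<f_*$. Put $q'=\lfloor fq\rfloor$ and $\mathsf P=(\lambda^2-1)q/q'$. The limit of $\mathsf P$ exceeds $\mathsf P_\infty$. Hence there are $\delta>0$ and $C'\le r$, with $C'=O(\log q)$, such that
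$$\tfrac{C'}2\log(1+\mathsf P)\ge(1+2\delta)\log q.$$

Work in the first $C'$ coordinates. Draw $m_1,\dots,m_{q'}$ independently from $N(0,\mathsf PI_{C'})$, and set the other codewords to zero. Assign $z$ to $a\le q'$ if $a$ is the only such index with $\iota(m_a,z)>(1+\delta)\log q$. Otherwise assign $z$ to one residual class, which is the correct class for all $a>q'$.

For $a\le q'$, the variable $\iota(m_a,m_a+\xi)$ has mean $\frac{C'}2\log(1+\mathsf P)$ and variance $O(\log q)$. It passes the test with probability tending to one. A random codeword independent of $z$ satisfies $\mathbb Ee^{\iota(m,z)}=1$. By Markov's inequality and a union bound, some wrong codeword passes with probability at most $q^{-\delta}$. The average error therefore tends to zero.

Center the first $q'$ codewords and whiten them so that their empirical covariance is exactly $\mathsf PI_{C'}$. Since $C'=O(\log q)$, this moves them by $O(C'^{3/2}/\sqrt q)=o(1)$ on average, and it changes the error by $o(1)$. Complete them to a code satisfying (4) by adding $r-C'$ orthogonal zero-sum columns and $C-r$ zero columns.

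The Bayes rule for the $q'+1$ classes, based on the first $C'$ coordinates, has convex cells and no larger error. For all but $o(q)$ indices $a\le q'$, it has $f_{aa}=1-o(1)$ and $\sum_{a'}f_{a'a}=1+o(1)$. Thus $S\ge f-o(1)$. Letting $f\uparrow f_*$ proves (5).

**Part 3.** If $r=q-1$, condition (4) makes the code congruent to the regular simplex whose vertices are $\sqrt{q(\lambda^2-1)}$ times the standard basis vectors of $\mathbb R^q$. The empirical centroids converge with the profile, because $\nu\le K_0$. The matrix $D$ is scalar on the span of the codewords. The nearest centroid is therefore correct with limiting probability
$$\Pr\Big(\zeta_1+\sqrt{q(\lambda^2-1)}>\max_{2\le b\le q}\zeta_b\Big)=\alpha,$$
where the $\zeta_b$ are independent standard normal variables. By symmetry, the errors are spread evenly over the other communities. Then $S_0\to\alpha^2+(1-\alpha)^2/(q-1)$, which gives the stated formula. ∎

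### 4.5 The non-linear embedding

*Proof of Theorem 3.* Here $B=QHQ+\lambda\Pi$ again, and all constants $K$ are absolute. Put $X(t)_{ij}=x_{ij}/(\eta n)$ with the scores (7). The choice $t_i=g_i$ gives $X(g)=\lambda\Pi$.

We have $\Gamma(s)=\mathbb E\cos(\omega s)$, where $\omega$ has density $(1-\cos\omega)/(\pi\omega^2)$. Thus $x_{ij}$ is a signed mixture of the functions $\cos\omega(t_i-t_j)$, with total variation $O(\eta)$. Such mixtures are closed under multiplication, and $\phi$ is analytic at zero. Hence $\phi(x_{ij})-cx_{ij}$ is such a mixture with total variation $O(\eta^2)$.

Each cosine is a sum of two products of bounded functions of $t_i$ and $t_j$. Lemma 1 and (12) therefore give, uniformly in $t$,
$$\mathcal F=2\langle B,X(t)\rangle-\|X(t)\|^2+o(1).$$
Let $t$ be a maximizer and put $\Delta(t)=X(t)-\lambda\Pi$. Comparing $t$ with $g$ gives
$$\|\Delta(t)\|^2\le2\langle QHQ,\Delta(t)\rangle+o(1).\tag{22}$$

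Round $t$ to a point $t'$ of the grid with mesh $q^{-4}$. Then $\|X(t)-X(t')\|\le2\lambda q^{-3}\le1$. The cosine representation, (10) and $\mathbb E\sqrt{|\omega|}<\infty$ give
$$|\langle QHQ,X(t)-X(t')\rangle|\le K\lambda q\,\mathbb E\min\{1,|\omega|q^{-4}\}+o(1)\le K\lambda/q+o(1)\le K.$$
The grid has at most $q^{5n}$ points, and $\|\Delta(t')\|_{\max}\le\lambda q/n$. By (9) and a union bound, all grid points satisfy
$$|\langle QHQ,\Delta(t')\rangle|\le K\|\Delta(t')\|\sqrt{\log q}+o(1).$$
Substituting in (22) yields $\|\Delta(t)\|^2\le K\log q$.

Put $\varepsilon_i=\sum_j(\Gamma(t_i-t_j)-1_{g_i=g_j})^2$, so that $\sum_i\varepsilon_i=n^2\|\Delta(t)\|^2/(\lambda q)^2$. In each community $a$, choose a node $i_a$ that minimizes $\varepsilon_i$. Then
$$\sum_a\varepsilon_{i_a}\le\frac qn\sum_i\varepsilon_i\le\frac{Kn\log q}{q\lambda^2}.$$
Assign each node to the nearest of the points $t_{i_a}$, breaking ties by index. If a node $j$ of community $a$ is assigned to $b\ne a$, then $\Gamma(t_{i_b}-t_j)\ge\Gamma(t_{i_a}-t_j)$. Node $j$ therefore contributes at least
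$$\Gamma(t_{i_b}-t_j)^2+\big(1-\Gamma(t_{i_a}-t_j)\big)^2\ge\tfrac12$$
to $\sum_a\varepsilon_{i_a}$. The number of misclassified nodes is at most $2\sum_a\varepsilon_{i_a}$. ∎

## References

1. S. Kojaku, F. Radicchi, Y.-Y. Ahn, S. Fortunato. Network community detection via neural embeddings. *Nat. Commun.* 15, 9446 (2024).
2. A. Grover, J. Leskovec. node2vec: Scalable feature learning for networks. KDD (2016).
3. J. Tang et al. LINE: Large-scale information network embedding. WWW (2015).
4. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields* (2015).
5. J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT (2016).
6. W. Ding, C. Lin, P. Ishwar. Node embedding via word embedding for network community discovery. arXiv:1611.03028.
7. Y. Zhang, M. Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354.
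8. A. Barot, S. Bhamidi, S. Dhara. Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.
9. A. Davison, S. C. Morgan, O. G. Ward. Community detection guarantees using embeddings learned by node2vec. NeurIPS (2024).
10. C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.
11. W. Gu, A. Tandon, Y.-Y. Ahn, F. Radicchi. Principled approach to the selection of the embedding dimension of networks. *Nat. Commun.* (2021).
12. N. Tremblay, G. Puy, R. Gribonval, P. Vandergheynst. Compressive spectral clustering. ICML (2016).
13. Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* (2017).
14. A. Montanari, R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* (2021).
15. E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609. See also F. Radicchi, Decoding communities in networks, arXiv:1711.05310.
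16. A. J. Gates, I. B. Wood, W. P. Hetrick, Y.-Y. Ahn. Element-centric clustering comparison unifies overlaps and hierarchy. *Sci. Rep.* (2019).
17. C. E. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.* (1948).
18. Y. Polyanskiy. *Channel coding: non-asymptotic fundamental limits.* PhD thesis, Princeton University (2010).
19. S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. NeurIPS (2020).
20. C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. arXiv:1506.00669.
21. D. Karkada, J. B. Simon, Y. Bahri, M. R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models (2025).
22. A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* (2017).
23. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press (2010).
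24. F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* (2011).
25. R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* (1962).
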